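# Independent covariates are minimax for the LASSO phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the rows of $\mathbf X$ be drawn from $N(0,\Sigma)$. Huang (2021) showed that the number of samples needed to recover a $k$-sparse $\beta_0\in\mathbb R^p$ by the LASSO depends on the sign pattern of $\beta_0$, and can be smaller than for $\Sigma=I$. We ask whether some covariance can lower this number for all sign patterns at once. We prove that it cannot, in three settings.

- As $k\to\infty$ and $p/k\to\infty$, every $\Sigma$ whose effective rank exceeds $k$ by a factor quasi-polynomial in $\log(p/k)$ has a pattern that needs $(2-o(1))k\log(p/k)$ samples. The constant is sharp, and the smallest eigenvalue of $\Sigma$ is unrestricted.
- For locally dependent covariates, the Donoho–Tanner curve is the exact minimax boundary at every sparsity level.
- For $k/p>2/3$, it is the exact minimax boundary over all covariances.

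We also bound the LASSO risk from above and below for every covariance, with equality for diagonal ones. These bounds come from a new Gaussian inequality: the mean squared distance to a symmetric convex set is subadditive under intersection.

## 1 Introduction

### 1.1 The worst-case phase transition

Suppose that $\mathbf y=\mathbf X\beta_0$, where $\mathbf X$ has $n$ independent rows with law $N(0,\Sigma)$ and $\Sigma\succ0$. As its penalty tends to zero, the LASSO becomes
$$\min\|\beta\|_1\quad\text{subject to}\quad \mathbf X\beta=\mathbf y. \tag{1}$$
For $Z\sim N(0,1)$, $\epsilon\in(0,1)$ and $\gamma>0$, define
$$g(\alpha)=E(|Z|-\alpha)_+^2,\qquad \delta_\gamma(\epsilon)=\min_{\alpha\ge0}\{\epsilon(1+\gamma\alpha^2)+(1-\epsilon)g(\alpha)\}. \tag{2}$$
If $\Sigma=I$ and $k/p\to\epsilon$, recovery by (1) changes from unlikely to likely as $n/p$ crosses the Donoho–Tanner curve $\delta_{\rm DT}(\epsilon)=\delta_1(\epsilon)$. For small $\epsilon$, the critical sample size is $(2+o(1))k\log(p/k)$ (Donoho and Tanner, 2009; Donoho et al., 2009).

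Huang (2021) derived the boundary for general $\Sigma$. In his block-diagonal examples, positive correlation lowers the curve for nonnegative signals and negative correlation raises it. With symmetric signs the curve hardly moves.

This leaves open whether dependence is a real resource, or whether a gain on some signals is always paid for on others. To decide, we study the largest threshold over all $k$-sparse signals. Each signal is fixed before $\mathbf X$ is drawn, so for $\Sigma=I$ this worst case is the Donoho–Tanner threshold itself. Theorems 2, 3 and 4 show that the identity minimizes it in the three settings of the abstract. We do not prove this for all covariances at all sparsity levels. Section 6 describes what remains.

### 1.2 Gaussian comparison

The formula for the threshold contains a $p$-dimensional LASSO problem, which has no closed form. We compare it with the independent case without solving it. Our first tool is the inequality
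$$E\,{\rm dist}^2(\mathbf z,K\cap L)\le E\,{\rm dist}^2(\mathbf z,K)+E\,{\rm dist}^2(\mathbf z,L),$$
together with a companion for $K+L$. Here $\mathbf z$ is standard Gaussian and $K,L$ are origin-symmetric closed convex sets. These inequalities control the noise part of the risk with no loss in the constant.

The sparse regime needs a second idea. Correlation helps by lowering the largest noise coordinates, which permits a smaller penalty. The Sudakov–Fernique inequality shows that this can happen only if some sparse signed sums of covariates have small variance. Those sums are hard signals, and they cost at least as much as the smaller penalty saves.

### 1.3 Related work

The threshold for a given pair $(\Sigma,\beta_0)$ is a statistical dimension (Amelunxen et al., 2014). Celentano et al. (2020) and Huang (2021) characterized the LASSO for well-conditioned $\Sigma$. Proposition 3 in the first version of the former paper bounds the threshold from above by the condition number times $\delta_{\rm DT}$. Corollary 2 sharpens this for correlation matrices. Kelner et al. (2021) constructed particular covariances on which the LASSO fails badly. Our lower bounds must hold for the most favorable covariances as well.

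The closest lower bounds on risk are those of Bellec (2018). He identified two obstructions, a noise barrier and a large-signal bias governed by the compatibility constant, and obtained the constant in $2k\log(p/k)$ under conditions on sparse eigenvalues. The same two obstructions appear in our proofs. What is new is a sharp relation between them for strongly dependent covariates.

For simultaneous recovery of all sparse vectors, order $k\log(p/k)$ is necessary for every matrix (Linial and Novik, 2006; Foucart et al., 2010), but these arguments do not give a sharp constant. Restricted classes of signals can be much easier. Nonnegative signals need about $2k$ designed measurements (Donoho and Tanner, 2005), and Barvinok et al. (2013) built centrally symmetric polytopes of dimension $k^{1+o(1)}$ in which most $k$-sets of vertices span faces. Our hard signals are therefore chosen from $\Sigma$.

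Our Gaussian inequality resembles the correlation inequalities of Šidák (1967) and Royen (2014). Its proof starts from the interpolation used by Pitt (1977) and Royen. We have not found the inequality in the literature.

## 2 LASSO risk

Write $\Omega=\Sigma^{-1}$ and $\|h\|_\Sigma^2=h^T\Sigma h$, and let $\mathbf z\sim N(0,I_p)$. A *sign pattern* is a nonzero $s\in\{-1,0,1\}^p$. We denote its support by $S$ and put
$$F_s=\{v\in[-1,1]^p:v_S=s_S\},\qquad f_s(h)=\max_{v\in F_s}\langle v,h\rangle=\langle s,h\rangle+\|h_{S^c}\|_1 .$$
For a closed convex set $C$ with support function $\sigma_C$,
$${\rm dist}^2(x,C)=\max_u\{2\langle x,u\rangle-\|u\|^2-2\sigma_C(u)\}. \tag{3}$$
The maximizer is $x$ minus its projection on $C$. Define
$$\mathcal R_\Sigma(s,\alpha)=E\,{\rm dist}^2(\mathbf z,\alpha\Sigma^{-1/2}F_s)=E\max_h\{2\langle\Sigma^{1/2}\mathbf z,h\rangle-\|h\|_\Sigma^2-2\alpha f_s(h)\}. \tag{4}$$

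This is a LASSO prediction risk. Suppose that $\beta_0$ has sign pattern $s$ and that $\hat\beta$ minimizes $\frac12\|\beta-\beta_0-\tau\Sigma^{-1/2}\mathbf z\|_\Sigma^2+\alpha\tau\|\beta\|_1$. Then $\tau^{-2}E\|\hat\beta-\beta_0\|_\Sigma^2\to\mathcal R_\Sigma(s,\alpha)$ as $\tau\to0$ (Oymak and Hassibi, 2016). The function $M(\epsilon,\Delta,\alpha)$ of Huang (2021) is the limit of $\mathcal R_\Sigma/p$ under his signal model.

Let
$$\omega(s)=\min_{v\in F_s}v^T\Omega v .$$
Dropping the constraints on $v_{S^c}$ gives $\omega(s)\ge s_S^T(\Sigma_{SS})^{-1}s_S$.

**Theorem 1.** *For every $\Sigma\succ0$, every sign pattern $s$ and every $\alpha\ge0$,*
$$\mathcal R_\Sigma(s,\alpha)\ \ge\ |S|+\alpha^2\omega(s)+\sum_{j\notin S}g\big(\alpha\sqrt{\Omega_{jj}}\big), \tag{5}$$
$$\mathcal R_\Sigma(s,\alpha)\ \le\ |S|+\alpha^2s^T\Omega s+\sum_{j\notin S}g\big(\alpha/\sqrt{\Sigma_{jj}}\big). \tag{6}$$
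*The two bounds coincide when $\Sigma$ is diagonal.*

Thus the inactive covariates cost no more than independent ones with the same marginal variances. They cost no less than independent ones with the same conditional variances.

## 3 Minimax phase transition under dependence

Define the optimally tuned risk and its worst case by
$$N_\Sigma(s)=\min_{\alpha\ge0}\mathcal R_\Sigma(s,\alpha),\qquad N^*_\Sigma(k)=\max_{\|s\|_0\le k}N_\Sigma(s).$$
By Theorem 1, $N_I^*(k)=p\,\delta_{\rm DT}(k/p)$. The following consequence of Amelunxen et al. (2014) identifies $N_\Sigma(s)$ as the critical sample size, with no assumption on conditioning.

**Proposition 1.** *Consider a sequence of instances in which $\beta_0$ has sign pattern $s$ and $N_\Sigma(s)\to\infty$. Fix $\eta>0$. The probability that $\beta_0$ is the unique solution of (1) tends to $1$ if $n\ge(1+\eta)N_\Sigma(s)$, and to $0$ if $n\le(1-\eta)N_\Sigma(s)$.*

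Each theorem below is therefore a statement about both sample size and risk. The first uses the effective rank $r(\Sigma)={\rm tr}\,\Sigma/\lambda_{\max}(\Sigma)$.

**Theorem 2.** *Let $k\to\infty$ and $\ell=\log(p/k)\to\infty$. Suppose that $\Sigma\succ0$ satisfies*
$$\frac{\log(r(\Sigma)/k)}{(\log\ell)^2}\to\infty. \tag{7}$$
*Then $N_\Sigma^*(k)\ge(2-o(1))\,k\log(p/k)$. The identity attains this bound.*

Condition (7) holds for every correlation matrix with $\lambda_{\max}\le(p/k)^{1-c}$, for any fixed $c>0$. Covariates may be arbitrarily close to collinear. Unequal variances are also allowed, so weighted $\ell_1$ penalties are covered whenever the rescaled covariance satisfies (7).

We next turn to fixed $\epsilon$. Let $x\sim N(0,\Sigma(p))$. Call the sequence $\Sigma(p)$ *locally dependent* if $[p]$ can be partitioned into blocks of maximal size $o(p)$ so that, uniformly over all but $o(p)$ indices $j$,
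$${\rm Var}(x_j\mid x_i:i\in B(j)\setminus\{j\})\le(1+o(1))\,{\rm Var}(x_j\mid x_i:i\ne j). \tag{8}$$
Here $B(j)$ is the block containing $j$. The class includes:

- block-diagonal matrices with arbitrary blocks of size $o(p)$, and hence all the block designs of Huang (2021);
- stationary fields on growing boxes of $\mathbb Z^d$ with positive interpolation error, such as stationary autoregressions;
- Gaussian graphical models on bounded-degree graphs that split into pieces of size $o(p)$ after $o(p)$ edges are deleted.

**Theorem 3.** *For every locally dependent sequence and every $\epsilon\in(0,1)$,*
$$\liminf_{p\to\infty}\ \frac1pN^*_{\Sigma(p)}(\lfloor\epsilon p\rfloor)\ \ge\ \delta_{\rm DT}(\epsilon). \tag{9}$$

**Theorem 4.** *If $2/3<\epsilon<1$, then (9) holds for every sequence $\Sigma(p)\succ0$.*

For a repeated block, the inequality is strict unless the block is a multiple of the identity.

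**Corollary 1.** *Let $\Sigma(p)$ be block-diagonal with a fixed $b\times b$ block $\Sigma_0$, and put*
$$\gamma=\max_{\sigma\in\{\pm1\}^b}\frac{\sigma^T\Sigma_0^{-1}\sigma}{{\rm tr}\,\Sigma_0^{-1}}\ \ge1 .$$
*The left side of (9) is at least $\delta_\gamma(\epsilon)$. It equals $\delta_{\rm DT}(\epsilon)$ if and only if $\Sigma_0$ is a multiple of the identity.*

The upper bound (6) limits how much dependence can cost.

**Corollary 2.** *Let $\Sigma$ have unit diagonal and let $\epsilon=k/p$. Then $N^*_\Sigma(k)\le p\,\delta_\gamma(\epsilon)$ with $\gamma=1/\lambda_{\min}(\Sigma)$. For a uniformly random $k$-sparse sign pattern, $E\,N_\Sigma(s)\le p\,\delta_\gamma(\epsilon)$ with $\gamma={\rm tr}\,\Omega/p$, the mean variance inflation factor.*

## 4 Numerical illustration

Take the $2\times2$ blocks with unit diagonal and correlation $\rho$ from Corollary 2 of Huang (2021). Our corollaries place the worst-case boundary between $\delta_{1+|\rho|}(\epsilon)$ and $\delta_{1/(1-|\rho|)}(\epsilon)$. These agree to first order in $|\rho|$. Evaluating (2) at $\epsilon=0.1$ gives the following values.

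| $\lvert\rho\rvert$ | 0 | 0.2 | 0.5 | 0.9 |
|---|---|---|---|---|
| lower bound | 0.329 | 0.353 | 0.386 | 0.422 |
| upper bound | 0.329 | 0.359 | 0.431 | 0.714 |

Huang's curve for random symmetric signs is nearly flat in $\rho$. The worst-case curve rises linearly as soon as $\rho\ne0$.

## 5 Proof of the main results

### 5.1 A decoupling inequality

Let $G\succeq0$, and let $f:\mathbb R^d\to[0,\infty]$ be closed, convex and even, with $f(0)=0$. Define
$$\Psi(G,f)=E\sup_v\{2\langle\mathbf w,v\rangle-v^TGv-2f(v)\},\qquad \mathbf w\sim N(0,G).$$

**Theorem 5.** *Let $f(v_1,v_2)=f_1(v_1)+f_2(v_2)$, with $f_1,f_2$ as above. Let $G\succeq0$ have corresponding diagonal blocks $G_{11},G_{22}\succ0$. Then*
$$\Psi(G,f)\le\Psi(G_{11},f_1)+\Psi(G_{22},f_2).$$
*In particular, write $D(K)=E\,{\rm dist}^2(\mathbf z,K)$. For nonempty origin-symmetric closed convex sets $K,L\subset\mathbb R^p$,*
$$D(K\cap L)\le D(K)+D(L),\qquad p-D(K+L)\le\{p-D(K)\}+\{p-D(L)\}. \tag{10}$$

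*Proof.* First suppose that $f_1,f_2$ are polyhedral. Let $G_0$ be the block-diagonal part of $G$. Put $G'=G-G_0$ and $G_t=G_0+tG'$, so that $G_t\succ0$ for $0\le t<1$. We show that $\Psi(G_t,f)$ is nonincreasing.

*Step 1: the derivative.* Fix $t\in(0,1)$ and let $v(w)$ be the maximizer. It is an odd Lipschitz function of $w$.

The domain of $f_i$ is a finite union of relatively open polyhedra on which $f_i$ is affine. If $v(w)$ lies in a product of two such cells, it maximizes the corresponding quadratic over the affine hull of that product. Hence, almost everywhere,
$$R:=\partial v/\partial w=J(J^TG_tJ)^{-1}J^T .$$
The columns of $J$ form a basis of a product subspace $U=U_1\times U_2$, which depends on $w$. If $U=\{0\}$, then $R=0$. In all cases $RG_tR=R$.

Write $\mathbf w=G_t^{1/2}\mathbf z$ and $V=\partial v/\partial\mathbf z=RG_t^{1/2}$, so that $VV^T=R$. The envelope theorem and Gaussian integration by parts give
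$$\frac d{dt}\Psi(G_t,f)=E\,{\rm tr}\{G'(VV^T-vv^T)\}.$$
Let $\tilde{\mathbf z}=\rho\mathbf z+\sqrt{1-\rho^2}\,\mathbf z'$, where $\mathbf z'$ is an independent copy of $\mathbf z$. A tilde denotes evaluation at $\tilde{\mathbf z}$. Since $Ev=0$, the Gaussian covariance identity (Houdré et al., 1998) reads $E\,vv^T=\int_0^1E\,V\tilde V^T\,d\rho$. The pair $(\mathbf z,\tilde{\mathbf z})$ is exchangeable, so
$$\frac d{dt}\Psi(G_t,f)=\frac12\int_0^1E\,{\rm tr}\{(V-\tilde V)^TG'(V-\tilde V)\}\,d\rho .$$
Let $\Theta={\rm diag}(I,-I)$, so that $2tG'=G_t-\Theta G_t\Theta$. With $P=G_t^{1/2}V$ and $Y=G_t^{1/2}\Theta V$, we obtain
$$4t\,\frac d{dt}\Psi(G_t,f)=\int_0^1E\big\{\|P-\tilde P\|_F^2-\|Y-\tilde Y\|_F^2\big\}\,d\rho. \tag{11}$$

*Step 2: the integrand is nonpositive pointwise.* The matrix $P$ is the orthogonal projection onto $G_t^{1/2}U$. Also $Y=(G_t^{1/2}\Theta G_t^{-1/2})P$. The first factor is an involution, and it preserves the range of $P$ because $\Theta U=U$. Therefore $Y=PYP$ and $Y^2=P$.

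Write $Y=H+A$ with $H$ symmetric and $A$ skew-symmetric. Adding $Y^2=P$ to its transpose gives $H^2=P+AA^T\succeq P$. Since $H=PHP$, the eigenvalues of $H$ have modulus at least one on the range of $P$, and vanish on its orthogonal complement. Thus
$$P=\chi(H),\qquad \chi(x)=\min(|x|,1).$$
We now use the standard fact that a 1-Lipschitz function of symmetric matrices is a contraction in Frobenius norm. If $(\lambda_i,e_i)$ and $(\tilde\lambda_j,\tilde e_j)$ are orthonormal eigensystems of $H$ and $\tilde H$, then
$$\|P-\tilde P\|_F^2=\sum_{i,j}\{\chi(\lambda_i)-\chi(\tilde\lambda_j)\}^2\langle e_i,\tilde e_j\rangle^2\le\|H-\tilde H\|_F^2\le\|Y-\tilde Y\|_F^2 .$$
By (11) and continuity at $t=0$, we have $\Psi(G_t,f)\le\Psi(G_0,f)$ for $t<1$.

*Step 3: limits.* A general $f_i$ is an increasing limit of nonnegative even polyhedral convex functions. For $G_t\succ0$ the corresponding suprema converge, by compactness of the superlevel sets, and are bounded by $\mathbf w^TG_t^{-1}\mathbf w$. So the inequality persists. Fatou's lemma as $t\uparrow1$ gives $\Psi(G,f)\le\Psi(G_0,f)$, which is the first claim.

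For (10), let all four blocks of $G$ equal $I_p$. Take $f_1=\sigma_K$ and $f_2=\sigma_L$. The closure of their infimal convolution is $\sigma_{K\cap L}$, so (3) gives the first inequality. Taking $f_1,f_2$ to be the convex indicators of $K,L$ gives the second. ∎

### 5.2 Proof of Theorem 1

Put $y=\alpha\Sigma^{-1/2}s$ and $K=\alpha\Sigma^{-1/2}(F_s-s)$. Then $K$ is symmetric and $\mathcal R_\Sigma(s,\alpha)=D(y+K)$. Let $\mathbf e$ be $\mathbf z$ minus its projection on $K$. By symmetry, $E\mathbf e=0$. We claim that
$$D(K)+\alpha^2\omega(s)\le D(y+K)\le D(K)+\alpha^2s^T\Omega s. \tag{12}$$
The upper bound follows from ${\rm dist}(\mathbf z,y+K)\le\|\mathbf e-y\|$.

For the lower bound, let $x$ be the point of $y+K$ nearest the origin. Then $\|x\|^2=\alpha^2\omega(s)$ and $\sigma_{y+K}(-x)=-\|x\|^2$. Hence
$$\sigma_{y+K}(\mathbf e-x)\le\langle y,\mathbf e\rangle+\sigma_K(\mathbf e)-\|x\|^2 .$$
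Substituting $u=\mathbf e-x$ in (3) and taking expectations completes the proof of (12).

The set $K$ is a sum of segments of half-lengths $\alpha\sqrt{\Omega_{jj}}$, for $j\notin S$. A segment of half-length $t$ has $p-D=1-g(t)$. The second inequality in (10) therefore gives $D(K)\ge|S|+\sum_{j\notin S}g(\alpha\sqrt{\Omega_{jj}})$.

The set $K$ is also an intersection of $|S|$ hyperplanes and of slabs of half-widths $\alpha/\sqrt{\Sigma_{jj}}$, for $j\notin S$. A hyperplane has $D=1$, and a slab of half-width $t$ has $D=g(t)$. The first inequality in (10) now gives (6). ∎

### 5.3 Proof of Theorem 2

We use three classical facts about Gaussian vectors.

- An $L$-Lipschitz function of $\mathbf z$ has variance at most $L^2$.
- A polynomial $Q(\mathbf z)$ of degree at most $d$ satisfies $\|Q\|_{L^q}\le(q-1)^{d/2}\|Q\|_{L^2}$ for $q\ge2$ (Janson, 1997, Chapter 5).
- If two finite centered Gaussian processes satisfy $E(X_u-X_{u'})^2\ge E(Y_u-Y_{u'})^2$ for all $u,u'$, then $E\max X_u\ge E\max Y_u$. This is the Sudakov–Fernique inequality (Fernique, 1975).

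Multiplying $\Sigma$ by a scalar does not change $N_\Sigma$, so assume ${\rm tr}\,\Sigma=p$. Write $r=r(\Sigma)$, so that $\lambda_{\max}=p/r$. Let $a_j$ be the columns of $\Sigma^{1/2}$, and put $\xi=\Sigma^{1/2}\mathbf z$. Fix $\eta\in(0,1/2)$ and set $m=\lfloor\eta k/2\rfloor$.

*Step 1: the hard signal.* Choose sign patterns $u_1,u_2,\dots$ in turn. Each minimizes $\|u\|_\Sigma^2/\|u\|_0$ among patterns with $\|u\|_0\le2m$ whose support avoids the earlier supports. Stop as soon as the total support size $k'$ exceeds $k-2m$. Then $(1-\eta)k<k'\le k$.

The successive ratios are nondecreasing. Let $\kappa$ be the last one, and let $\mathcal U$ be the set of unused indices. Then
$$\|u\|_\Sigma^2\ge\kappa\|u\|^2\quad\text{for every sign pattern $u$ on $\mathcal U$ with }\|u\|_0\le2m. \tag{13}$$
Averaging over signs shows that some $s=\sum_i\pm u_i$ has $\|s\|_\Sigma^2\le\kappa k'$.

We may assume $N_\Sigma(s)\le2k\ell$, since otherwise there is nothing to prove. Let $\alpha$ attain the minimum defining $N_\Sigma(s)$. Taking $h=-\alpha s/\kappa$ in (4) gives
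$$N_\Sigma(s)\ge\alpha^2k'/\kappa. \tag{14}$$
It remains to show that $\alpha^2/\kappa$ is at least about $2\ell$.

*Step 2: the penalty is not small.* Take $h=\xi/\lambda_{\max}$ in (4). We have $\|\xi\|^2_\Sigma\le\lambda_{\max}\|\xi\|^2$, $E\|\xi\|^2=p$ and $Ef_s(\xi)\le E\|\xi\|_1\le p$. Hence $N_\Sigma(s)\ge(1-2\alpha)r$. Condition (7) implies $r/(k\ell)\to\infty$, so eventually
$$\alpha\ge1/4. \tag{15}$$

*Step 3: the noise nearly satisfies the dual constraints.* Let
$$B=\{x:|\langle a_j,x\rangle|\le\alpha\text{ for all }j\},$$
and write $\mathbf z=\pi(\mathbf z)+e(\mathbf z)$, where $\pi$ is the projection on $B$. Since $B\supset\alpha\Sigma^{-1/2}F_s$, we have $E\|e\|^2\le2k\ell$.

This residual is too large to ignore, so we smooth it. Let $\rho=1-\eta$, and let $T\phi(\mathbf z)=E_{\mathbf z'}\phi(\rho\mathbf z+\sqrt{1-\rho^2}\,\mathbf z')$. The operator $T$ multiplies the Hermite component of degree $i$ by $\rho^i$. Put $d=\lceil\eta^{-1}\log\ell\rceil$, and split $Te=e_1+e_2$ into its components of degree at most $d$ and greater than $d$. Then
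$$\rho\,\mathbf z=T\pi+e_1+e_2,\qquad E\|e_1\|^2\le2k\ell,\qquad E\|e_2\|^2\le2k\ell\rho^{2d}\le2k/\ell. \tag{16}$$
By convexity, $T\pi\in B$.

We have $\sum_jE\langle a_j,e_1\rangle^2\le2k\ell\,p/r$. By Markov's inequality, at least $p/2-k$ indices $j\in\mathcal U$ satisfy both
$$\Sigma_{jj}\le4\qquad\text{and}\qquad E\langle a_j,e_1\rangle^2\le8k\ell/r .$$
Among them choose disjoint groups $I_1,\dots,I_m$, each of size $M=\lfloor p/k\rfloor$. This is possible because $mM\le p/4$ and $k=o(p)$. The moment inequality with $q=\ell$, together with $M^{1/\ell}\le3$, gives for every group
$$E\max_{j\in I_i}|\langle a_j,e_1\rangle|\le3\,\ell^{d/2}\sqrt{8k\ell/r}=o(1). \tag{17}$$
The last step follows from (7), since $d\log\ell=O((\log\ell)^2)$.

*Step 4: comparison.* Attach a sign $\sigma_j$ to each index in these groups. Consider the $M^m$ patterns $u$ that select one index $j$ from each group and give it the sign $\sigma_j$. Over random signs and selections, the mean of $\|u\|_\Sigma^2$ is at most $4m$. We can therefore fix the signs so that
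$$\mathcal T=\{u:\|u\|_\Sigma^2\le8m\}$$
contains at least half of the $M^m$ patterns. Take the inner product of (16) with $\Sigma^{1/2}u$, and use (15) and (17):
$$\rho\,E\max_{u\in\mathcal T}\langle\xi,u\rangle\le\alpha m+o(m)+\sqrt{8m\cdot2k/\ell}=(1+o(1))\,\alpha m. \tag{18}$$

The difference of two distinct elements of $\mathcal T$ is a sign pattern on $\mathcal U$ with at most $2m$ nonzero entries. By (13) and the Sudakov–Fernique inequality,
$$E\max_{u\in\mathcal T}\langle\xi,u\rangle\ge\sqrt\kappa\,EW_{\mathcal T},\qquad W_{\mathcal T}=\max_{u\in\mathcal T}\langle\mathbf z,u\rangle. \tag{19}$$

Let $W$ be the same maximum over all $M^m$ patterns. Then $EW=m\mu$, where $\mu=(1+o(1))\sqrt{2\ell}$ is the expected maximum of $M$ independent standard normals. The maximizing pattern is uniformly distributed, so $P(W_{\mathcal T}=W)\ge1/2$.

Both $W$ and $W_{\mathcal T}$ have variance at most $m$. Chebyshev's inequality for $W$ gives $P(W_{\mathcal T}\ge m\mu-2\sqrt m)\ge1/4$. Chebyshev's inequality for $W_{\mathcal T}$ then gives $EW_{\mathcal T}\ge m\mu-4\sqrt m$.

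Combining this with (18) and (19) yields $\alpha^2/\kappa\ge(1-\eta)^2(2-o(1))\ell$. By (14),
$$N_\Sigma(s)\ge(1-\eta)^3(2-o(1))\,k\ell .$$
Since $\eta$ is arbitrary, the lower bound follows.

For $\Sigma=I$, take $\alpha=\sqrt{2\ell}$ in (2) and use $g(\alpha)\le \exp(-\alpha^2/2)$. This gives $N_I^*(k)\le2k\ell+2k$. ∎

## 6 Discussion

In each of our three settings, no covariance improves on the identity for every sparse signal. For repeated blocks, any gain on some sign patterns comes with a strict loss on others. Theorem 5 does not use the form of the $\ell_1$ norm, and applies equally to group penalties and to the elastic net.

We conjecture that (9) holds for all covariances and all $\epsilon$. In the sparse limit, the case left open by Theorem 2 is $r(\Sigma)\le k\exp\{O((\log\ell)^2)\}$. It includes covariances close to a projection whose rank equals the sample size, and such a design imitates an arbitrary deterministic matrix. The conjecture would thus imply that no matrix recovers all $k$-sparse vectors by (1) from fewer than $(2-o(1))k\log(p/k)$ measurements. Our proof does not reach this case, because the low-degree residual in (17) is no longer negligible.

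## A Proofs

### A.1 A lemma on balanced supports

Call a sequence of supports $S$ *$\epsilon$-balanced* if, for an ordering of the indices in which $\Omega_{jj}$ is nondecreasing,
$$\max_{i\le p}\big|\,|S\cap[i]|-\epsilon i\,\big|=o(p).$$

**Lemma 1.** *Let $s$ have an $\epsilon$-balanced support $S$, and fix $\gamma>0$. Suppose that $\omega(s)\ge\gamma\sum_{j\in S'}\Omega_{jj}$ for some $S'\subset S$ with $|S\setminus S'|=o(p)$. Then $\liminf N_\Sigma(s)/p\ge\delta_\gamma(\epsilon)$.*

*Proof.* Put $t_j=\alpha\sqrt{\Omega_{jj}}$ and $c_j=\min(\gamma t_j^2,1/\epsilon)$. The sequences $c_j$ and $g(t_j)$ are monotone, and are bounded uniformly in $\alpha$. By (5) and summation by parts, uniformly in $\alpha$,
$$\mathcal R_\Sigma(s,\alpha)\ge\sum_{j\in S}(1+c_j)+\sum_{j\notin S}g(t_j)-o(p)=\sum_{j=1}^p\{\epsilon(1+c_j)+(1-\epsilon)g(t_j)\}-o(p).$$
If $c_j=\gamma t_j^2$, the $j$th summand is at least $\delta_\gamma(\epsilon)$ by (2). Otherwise it is at least $1$, and $\delta_\gamma(\epsilon)\le1$. ∎

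We also use the following consequence of (2): for $\gamma'\le\gamma$ and $\epsilon'\le\epsilon$,
$$\delta_{\gamma'}(\epsilon')\ge\frac{\gamma'\epsilon'}{\gamma\epsilon}\,\delta_\gamma(\epsilon). \tag{20}$$

### A.2 Proof of Theorem 3

Fix $\epsilon'<\epsilon$ and $\gamma<1$. Include each block in $S$ independently with probability $\epsilon'$. Each count $|S\cap[i]|$ has mean $\epsilon'i$ and variance $o(p^2)$, uniformly in $i$. Apply Chebyshev's inequality on a grid of values of $i$ whose size grows slowly, and use monotonicity between grid points. This shows that some choice of $S$ is $\epsilon'$-balanced. In particular, $|S|\le\epsilon p$ eventually.

By averaging, choose signs on $S$ with $s_S^T(\Sigma_{SS})^{-1}s_S\ge{\rm tr}\,(\Sigma_{SS})^{-1}$. Since $S$ is a union of blocks,
$$\omega(s)\ge\sum_{j\in S}\frac1{{\rm Var}(x_j\mid x_{S\setminus\{j\}})}\ge\sum_{j\in S}\frac1{{\rm Var}(x_j\mid x_{B(j)\setminus\{j\}})} .$$
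By (8), all but $o(p)$ of the last terms are at least $\gamma\Omega_{jj}$. Lemma 1 bounds the left side of (9) from below by $\delta_\gamma(\epsilon')$. Let $\gamma\uparrow1$ and $\epsilon'\uparrow\epsilon$, using (20). ∎

### A.3 Proof of Theorem 4

Fix integers $q<L$ such that
$$q/L<\epsilon,\qquad 2(L-q)(1+q^{-1/2})\le q. \tag{21}$$
Since $\epsilon>2/3$, such pairs exist with $q\to\infty$ and $q/L\to\epsilon$.

Order the indices by increasing $\Omega_{jj}$. Divide them into consecutive groups $I_1,\dots,I_J$ of size $L$, and a last group $I_{J+1}$ with size in $[L,2L)$. Consider the patterns with exactly $q$ nonzero entries in each of $I_1,\dots,I_J$ and no zero entry in $I_{J+1}$. Their supports are $(q/L)$-balanced, and eventually have size at most $\epsilon p$. Among them let $s$ maximize
$$Q(s)=\sum_{i\ne j}\Omega_{ij}s_is_j=\sum_{i\in S}b_i,\qquad b_i=s_i\sum_{j\ne i}\Omega_{ij}s_j .$$
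For $a\le J$, put $S_a=S\cap I_a$ and $d_a=\max_{j\in I_a}\Omega_{jj}$. Let $\bar b_a$ be the mean of $b_i$ over $S_a$, and let $u_a$ equal $s$ on $I_a$ and zero elsewhere. We compare $s$ with three kinds of competitors.

1. Flipping one sign shows that $b_i\ge0$ for all $i\in S$.
2. Flipping all signs in $S_a$ shows that $u_a^T\Omega(s-u_a)\ge0$. Hence $u_a^T\Omega u_a\le u_a^T\Omega s\le q(\bar b_a+d_a)$.
3. Moving the entry at $i\in S_a$ to $j\in I_a\setminus S$, with the better sign, shows that $|(\Omega s)_j-\Omega_{ji}s_i|\le b_i$.

Average the third inequality over $i\in S_a$, and apply Cauchy–Schwarz with the second. For $j\in I_a\setminus S$ this gives
$$|(\Omega s)_j|\le\bar b_a+\frac{|(\Omega u_a)_j|}q\le\bar b_a+\frac{\bar b_a+d_a}{\sqrt q}.$$
Let $\Lambda=\sum_{i\in S}\Omega_{ii}$. The ordering gives $qd_a\le\sum_{i\in S\cap I_{a+1}}\Omega_{ii}$. By (21) and the first inequality,
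$$2\sum_{j\notin S}|(\Omega s)_j|\le\sum_{a\le J}(q\bar b_a+\sqrt q\,d_a)\le Q(s)+\Lambda/\sqrt q .$$
Since $s^T\Omega s=\Lambda+Q(s)$, every $v\in F_s$ satisfies
$$v^T\Omega v\ge2v^T\Omega s-s^T\Omega s\ge s^T\Omega s-2\sum_{j\notin S}|(\Omega s)_j|\ge(1-q^{-1/2})\Lambda .$$
Lemma 1 applies with $\gamma=1-q^{-1/2}$. Let $q\to\infty$ and $q/L\to\epsilon$, using (20). ∎

### A.4 Proof of Proposition 1

The vector $\beta_0$ is the unique solution of (1) exactly when the kernel of the standard Gaussian matrix $\mathbf X\Sigma^{-1/2}$ meets the cone $\mathcal C=\Sigma^{1/2}\{h:f_s(h)\le0\}$ only at zero. The polar cone is $\bigcup_{\alpha\ge0}\alpha\Sigma^{-1/2}F_s$. So the statistical dimension of $\mathcal C$ is
$$\nu=E\min_{\alpha\ge0}\zeta(\alpha)^2,\qquad \zeta(\alpha)={\rm dist}(\mathbf z,\alpha\Sigma^{-1/2}F_s).$$
By Theorem 7.1 of Amelunxen et al. (2014), recovery succeeds for $n\ge\nu+\lambda$ and fails for $n\le\nu-\lambda$, in each case except with probability at most $4\exp\{-\lambda^2/(8(\nu+\lambda))\}$. Clearly $\nu\le N_\Sigma(s)$. It suffices to show that $\sqrt\nu\ge\sqrt{N_\Sigma(s)}-23$.

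The function $\zeta$ is convex in $\alpha$ and 1-Lipschitz in $\mathbf z$. Its mean $\bar\zeta(\alpha)$ is convex and tends to infinity. Let $\zeta_*=\min\bar\zeta$. Then $N_\Sigma(s)\le\zeta_*^2+1$.

Let $[\alpha_1,\alpha_2]=\{\alpha\ge0:\bar\zeta(\alpha)\le\zeta_*+12\}$, with midpoint $\alpha_0$. Convexity gives $\bar\zeta(\alpha_0)\le\zeta_*+6$. With probability at least $2/3$, we have $|\zeta-\bar\zeta|\le3$ at $\alpha_0$, $\alpha_1$ and $\alpha_2$.

On this event $\zeta(\alpha_0)\le\zeta(\alpha_2)$, and $\zeta(\alpha_0)\le\zeta(\alpha_1)$ unless $\alpha_1=0$. So $\zeta$ attains its minimum in $[\alpha_1,\alpha_2]$. For $\alpha$ in this interval,
$$\zeta(\alpha)\ge2\zeta(\alpha_0)-\zeta(2\alpha_0-\alpha)\ge2(\zeta_*-3)-(\zeta_*+15)=\zeta_*-21 .$$
Thus $\min\zeta$ has median at least $\zeta_*-21$ and variance at most one. Hence $\sqrt\nu\ge E\min\zeta\ge\zeta_*-22\ge\sqrt{N_\Sigma(s)}-23$. ∎

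### A.5 Proof of Corollary 1

Place a maximizing $\sigma$ on $\lfloor\epsilon p/b\rfloor$ blocks, and zeros elsewhere. Put $t_j=\alpha\sqrt{(\Sigma_0^{-1})_{jj}}$. By (5), the left side of (9) is at least
$$\min_{\alpha\ge0}\ \frac1b\sum_{j=1}^b\{\epsilon(1+\gamma t_j^2)+(1-\epsilon)g(t_j)\}\ \ge\ \delta_\gamma(\epsilon).$$
The minimum is attained. The objective in (2) is strictly convex, and its minimizer is positive. So the displayed minimum equals $\delta_{\rm DT}(\epsilon)$ only if $\gamma=1$ and the diagonal of $\Sigma_0^{-1}$ is constant.

The off-diagonal part of $\sigma^T\Sigma_0^{-1}\sigma$ has mean zero on $\{\pm1\}^b$. If $\gamma=1$, its maximum is also zero, so it vanishes identically and $\Sigma_0$ is diagonal. Hence $\Sigma_0$ is a multiple of the identity. The converse follows from $N_I^*(k)=p\,\delta_{\rm DT}(k/p)$. ∎

### A.6 Proof of Corollary 2

For the first claim, substitute $s^T\Omega s\le|S|/\lambda_{\min}$ in (6). The resulting bound is nondecreasing in $|S|$ because $g\le1$. For the second, average (6) over $s$, using $E\,s^T\Omega s=\epsilon\,{\rm tr}\,\Omega$. In both cases, minimize over $\alpha$. ∎
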